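# Federated Multi-Armed Bandits on Networks with Arbitrary Link Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a federated multi-armed bandit (MAB) system can find the best arm by exploring or by being told, and both have a price. We characterize the least achievable sum of regret and communication cost for $M$ agents and $K$ arms on any network with any link costs. Let $H$ be the usual gap-dependent regret of one learner, and let $Q(x)$ count the groups formed by joining agents that can reach each other at cost at most $x$. The governing quantity is $\Phi(H)=\int_0^H Q(x)\,dx$. We give an epoch-wise elimination algorithm that does not know the gaps and has total loss $O(\log K\cdot\Phi(H)+M)$. For polynomially long horizons, we prove a local minimax lower bound $\Omega(\Phi(H))$ on every network. We also show that the factor $\log K$ cannot be removed in general. Finally, we derive the regret attainable under a communication budget, and the gap-free minimax loss up to logarithmic factors.

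## I. Introduction

Federated bandit systems run on networks whose links differ greatly in price. Two devices in one room can talk almost for free, while a remote server or a satellite may be expensive to reach. The agents must decide which links are worth using, and how often.

The right choice depends on the unknown rewards. When the arms are easy to separate, each agent should learn alone. When they are hard to separate, even an expensive link pays for itself. A structure fixed in advance can therefore be far from optimal.

Li and Song [1] price agent-to-agent and server-to-agent links separately. Their hybrid algorithm eliminates arms in geometrically growing epochs, gathers each component's data at a sink agent, and lets agents exploit while they wait. The components are given, and all of them report in every epoch. We use this design to answer a question that [1] does not consider: *on a network with arbitrary link costs, what is the least regret plus communication cost that any algorithm can achieve?*

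The answer is a spanning tree. Join every agent to an imaginary root by a link of cost $H$, which stands for learning alone. The minimum spanning tree on the agents and the root has weight $\Phi(H)$.

For the upper bound, we run one elimination process for each cluster in a hierarchy. A process stops once its exploration costs as much as the link to its parent cluster. In each cluster only a small team explores, and the other agents are contacted only when the recommended arm changes. The total loss is $O(\log K\cdot\Phi(H)+M)$. The hidden constant does not depend on the network, the costs, the horizon or the gaps.

For the lower bound, we show that every set of nodes must either communicate across its boundary or pay for its own exploration. Integrating over nested sets gives $\Omega(\Phi(H))$ on every network, even with unbounded messages and signalling by silence. The two bounds match up to a constant factor for any fixed number of arms, apart from the additive $O(M)$. A separate construction shows that the factor $\log K$ is needed on some networks.

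Finally, we treat arbitrarily small gaps. There the minimax loss is given, up to logarithmic factors, by a Steiner forest problem.

## II. Related Work

Most work on communication-efficient bandits counts all messages equally. On a unit-cost star, Wang et al. [2] attain near-optimal worst-case regret with $O(M\log(MK))$ communication, and gap-dependent regret with $O(M\log T)$. They also prove that $\Omega(M)$ is necessary. For a fixed number of arms, Yang et al. [3] use $O(\log(1/\Delta))$ messages per agent on a complete graph, where $\Delta$ is the smallest gap. Barnea et al. [4] obtain diameter-free regret with $O(\log T)$ communication rounds. In [5], one leader explores and the other agents follow its recommendations. We also use followers, but a single explorer would keep them waiting too long for our bound.

A second line of work puts a price on communication. Shi and Shen [6] add this price to the regret in a master-worker system, and [1] introduces two link prices. We know of no earlier bandit lower bound for general link costs, and no algorithm that competes with the best structure for the unknown instance.

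Several of our tools are classical:

- The algorithm uses phased elimination [7], tree doubling [8] and earliest-deadline-first scheduling [9]. Its count of recommendation changes is the argument behind randomized marking [10].
- The link between spanning-tree weight and component counts appears in [11].
- The lower bounds combine changes of measure [12], [13] with moat packing [14]. Cut-by-cut communication bounds appear in [15].
- The rapidly decreasing gaps in Theorem 3 are modelled on batched bandits [16].

## III. System Model and Problem Formulation

### A. Federated Bandit Framework

There are $M$ agents and $K\ge2$ arms. In each slot $t\le T$, agent $i$ pulls an arm $a_i(t)$ and receives an independent reward in $[0,1]$. Arm $k$ has the same distribution for all agents, with mean $\mu_k$ and gap $\Delta_k=\max_j\mu_j-\mu_k$. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\sum_{i\le M}\Delta_{a_i(t)}.$$
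Except in Section VI, the best arm is unique, and the analysis calls it arm 1. We write
$$\Gamma=\sum_{k\ne1}\frac1{\Delta_k},\qquad \iota=\lceil7\ln(2KMT)\rceil,\qquad H=\iota\,\Gamma .$$

### B. Communication Network and Cost

The network is a connected undirected graph $G(V,E)$ with link costs $c_e\ge0$. Some nodes are agents. The others, such as servers, can compute and relay but cannot pull arms.

Before each slot there are finitely many synchronous communication steps, and the algorithm fixes their number in advance. As in [2], there is no latency. A message on link $e$ costs $c_e$ whatever its length, and silence is free. All nodes know $G$, the costs, $K$ and $T$, and share a random seed.

Let $C(T)$ be the expected cost of all messages. The *loss* is
$$L(T)=R(T)+C(T).$$
Other exchange rates between regret and cost are obtained by scaling the $c_e$.

### C. The Network Profile

Let $d$ be the shortest-path distance under the link costs. Let $d_1\le\dots\le d_{M-1}$ be the edge lengths of a minimum spanning tree (MST) on the agents under $d$.

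**Definition 1.** Join two agents when their distance is at most $x$, and let $Q(x)$ be the number of resulting groups. The *profile* of the network is $\Phi(h)=\int_0^hQ(x)\,dx$.

Kruskal's algorithm gives $Q(x)=1+\#\{j:d_j>x\}$. Hence
$$\Phi(h)=h+\sum_{j=1}^{M-1}\min\{d_j,h\}=\min_{1\le q\le M}\Big\{qh+\sum_{j\le M-q}d_j\Big\}.\tag{1}$$
Thus $\Phi(H)$ is what an ideal designer would pay who knows $H$, chooses the best forest, pays for each edge once, and incurs regret $H$ per component.

**Our goal is to compete with this designer without knowing the instance, and to show that no algorithm does substantially better.**

## IV. Federated Bandits with an Adaptive Structure

### A. Algorithm Description

The algorithm, Kruskal Elimination (KE-MAB), uses three objects computed from the network alone.

*1) Chain.* Number the agents in depth-first order of the MST. *Hop* $i$ joins agents $i$ and $i+1$ along a shortest path, at cost $w_i=d(i,i+1)$. All messages travel along hops.

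*2) Blocks.* The whole chain is a block, with $u_B=\infty$. A block with at least two agents is split at a most expensive hop $i$ into two blocks, each with $u_B=w_i$. This gives $2M-1$ blocks. The *length* $\ell_B$ is the total cost of the hops inside $B$.

*3) Teams and sinks.* Set $B^0=B$. Cut $B^j$ at the midpoint of its length, and let $B^{j+1}$ be a part with at least half of its agents. The *sink* of $B$ is an agent that belongs to every $B^j$. For $\tau>0$, the *team* $B[\tau]$ is $B^j$ for the least $j\ge0$ with $2^{-j}\ell_B\le\tau$. It has length at most $\tau$, and
$$|B|\,/\,|B[\tau]|\le 1+2\ell_B/\tau.\tag{2}$$

The seed is used only to put the arms in a uniformly random order. Let $f(I)$ be the first arm of a set $I$ in this order.

---

**Algorithm 1: KE-MAB**

The sink of every block $B$ sets $I_{-1}=I_0=[K]$ and runs epochs $r=1,2,\dots$. We call the set $I_r$ of any block an *epoch-$r$ set*.

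1. *Range.* Let $\tau_r$ be the least power of two that is at least $\iota\max_{1\le s\le r}2^s|I_{s-1}|$. If $\tau_r>4u_B$, stop.
2. *Exploration.* Open a *job* of $n_r=8\iota4^r$ pulls of each arm in $I_{r-1}$, divided evenly over the team $B[\tau_r]$. Its deadline is $\lceil n_r|I_{r-1}|/|B[\tau_r]|\rceil$ slots later. Send the team the assignments, the deadline and $I_0,\dots,I_{r-1}$.
3. *Closing.* The job closes in one of two ways, after which the sink sends $I_r$ to the team.
   - *Adoption.* As soon as a team member holds an epoch-$r$ set of any block, one such set is passed to the sink and becomes $I_r$.
   - *Collection.* Otherwise, at the deadline, the job's reward sums are aggregated at the sink. With $\hat\mu_k$ the job's empirical means, set
   $$I_r=\Big\{k\in I_{r-1}:\hat\mu_k\ge\max_{j\in I_{r-1}}\hat\mu_j-\tfrac32\,2^{-r}\Big\}.$$
4. *Announcement.* If $f(I_r)\ne f(I_{r-2})$, announce $f(I_r)$ with the label $(r,\tau_r)$.
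5. If $|I_{r-1}|=1$, stop.

Every agent follows three rules.

- *Forwarding.* On first hearing a label $(r,\tau)$, forward the announcement over each adjacent hop of cost at most $\tau$.
- *Exploring.* If it owes pulls to open jobs, serve the one with the earliest deadline. Break ties by a fixed order of the blocks.
- *Exploiting.* Otherwise, pull the arm of an announcement of the highest epoch heard. Initially this arm is $f([K])$, counted as epoch 0.

---

Between slots, blocks collect in the same order that breaks ties. Every possible adoption is carried out before the next collection or slot, and announcements spread fully before the next slot. Reports to a sink are merged on the way, so a job uses each hop of its team at most three times.

**Theorem 1 (Performance of KE-MAB).** *For every network, every horizon and every instance with a unique best arm, KE-MAB has*
$$L(T)=O\big(\log K\cdot\Phi(H)+M\big),$$
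*with a universal constant.*

**Remark 1.** Polling every connected agent in every epoch would pay for the forest once per epoch. KE-MAB pays for it $O(\log K)$ times in total, however many epochs there are.

*Proof outline:* All epoch-$r$ sets lie between the same two level sets of the gaps, so blocks can use each other's results. Block $B$ spends $O(\log K\cdot\min\{u_B,H\})$ on its jobs, and these amounts sum to $O(\log K\cdot\Phi(H))$. The first arm of the level set changes at most $\ln K$ times in expectation. Each change costs $O(\Phi(H))$ in announcements and waiting. See Appendix B.

### B. KE-MAB Under a Communication Budget

Let $q(C)=\min\{q\ge1: d_1+\dots+d_{M-q}\le C\}$. This is the least number of components in a forest of length at most $C$ on the agents.

**Corollary 1.** *Fix $C>0$ and $h\ge M$. Run KE-MAB with all costs multiplied by $\lambda=q(C)h/C$. On every instance with $H\le h$, it*

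- *has communication cost $O(C\log K)$, in the original units;*
- *has regret $O(q(C)\,h\log K)$.*

*Proof.* By (1), the scaled profile at $H$ is at most $q(C)h+\lambda C=2q(C)h$. Theorem 1 then gives $R(T)+\lambda C(T)=O(q(C)h\log K)$. ∎

## V. Lower Bounds for Arbitrary Networks

### A. Main Results

An algorithm can be tailored to a single instance, so we use a small family around it. Let $\mu$ be a Bernoulli instance with means in $[1/4,1/2]$ and unique best arm 1. For $k\ne1$, let $\mu^{(k)}$ raise the mean of arm $k$ to $\mu_1+\Delta_k$. None of these instances has a larger $\Gamma$ than $\mu$, so the bound of Theorem 1 for $\mu$ covers all of them.

**Theorem 2 (Lower bound on every network).** *Let $T>\Gamma^2$ and $\underline H=\Gamma\ln(T/\Gamma^2)$. For every network and every algorithm:*

- *the loss is at least $\Phi(\underline H)/704$ on one of $\mu,\mu^{(2)},\dots,\mu^{(K)}$;*
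- *if the communication cost is at most $C$ on all of them, the regret is at least $q(256C)\,\underline H/1408$ on one of them.*

**Remark 2.** If $\Gamma\le T^{1/3}$ and $M\le T$, then $H=O(\underline H)$. Since $\Phi$ is concave, $\Phi(H)=O(\Phi(\underline H))$. Any exponent below $1/2$ for $\Gamma$ and any polynomial bound on $M$ would also do.

*Proof outline:* The links used in one run do not show where information flows, because silence can be informative. We instead fix a node set $S$ and consider the probability that its boundary is used. If this is small, $S$ suffers regret $\Omega(\underline H)$. We apply this to growing neighborhoods of the groups in Definition 1 and integrate. See Appendix C.

**Theorem 3 (The factor $\log K$ is necessary).** *For every $K=2^J$ there are a unit-cost master-worker network and a horizon on which every algorithm has*
$$L(T)=\Omega\big(\log K\cdot(\Phi(H)+M)\big)$$
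*for some Bernoulli instance satisfying the conditions of Remark 2.*

*Proof outline:* The $J$ bits of the best arm's name become learnable at widely separated times. For each bit, each agent must receive a new message or suffer constant regret. See Appendix D.

### B. Performance Analysis

*1) Typical networks.* Table I evaluates (1). Its first three rows are the structures of [1]. The diameter and the number of links play no role.

**Table I: Profiles of several networks**

| Network | $\Phi(H)$ |
|---|---|
| Master-worker, link cost $c_1$ | $H+(M-1)\min\{2c_1,H\}$ |
| Connected graph of agents, link cost $c_2$ | $H+(M-1)\min\{c_2,H\}$ |
| Hybrid with $q$ components, $c_2\le c_1$ | $H+(M-q)\min\{c_2,H\}+(q-1)\min\{2c_1,H\}$ |
| Many tiers, $Q(x)=\Theta(1+M(1+x)^{-\alpha})$, fixed $0<\alpha<1$ | $\Theta(H+MH^{1-\alpha})$ |

*2) Communication-regret trade-off.* By Corollary 1 and Theorem 2, a budget should be spent on the cheapest edges of the MST. Each remaining component then costs one full exploration.

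## VI. Federated Bandits with Arbitrarily Small Gaps

When the gaps are tiny, a small group may do best by never learning them, so component sizes matter. For $F\subseteq E$, let $c(F)$ be its cost and let $M_1,M_2,\dots$ count the agents in the components of $(V,F)$. Define
$$\Psi=M+\min_{F\subseteq E}\Big\{c(F)+\sum_q\sqrt{KTM_q}\Big\}.$$

**Theorem 4 (Minimax loss).** *For $T\ge K$ and every network, the minimax loss $L^*$ over all instances satisfies*
$$\Omega\big(\Psi/\log^2(2M)\big)\le L^*\le O\big(\Psi\log(2KMT)\big).$$

*Proof outline:* For the upper bound, each component runs one elimination process. For the lower bound, we build $F$ in $O(\log 2M)$ Borůvka phases and charge each phase to $L^*$. See Appendix E.

## VII. Conclusion

On any network, the price of cooperative bandit learning is the weight of a minimum spanning tree in which exploration counts as one more link. This holds up to a constant factor for a fixed number of arms, apart from $O(1)$ loss per agent. In general it holds up to a factor $\log K$, which some networks require.

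We have not determined the exact dependence on $K$ for each individual network, and Theorem 4 leaves logarithmic factors. The upper bounds assume common reward distributions and zero latency, and give no privacy guarantee. The lower bounds remain valid under latency or privacy constraints.

## Appendix

### A. Useful facts

**Fact 1 (Hoeffding).** The mean of $n$ independent $[0,1]$ variables deviates from its expectation by more than $a$ with probability at most $2e^{-2na^2}$.

**Fact 2 (Change of measure).**

(a) For every event $D$, Cauchy–Schwarz gives $P'(D)\ge P(D)^2/(1+\chi^2(P\|P'))$. The quantity $1+\chi^2$ multiplies over independent coordinates.

(b) For Bernoulli laws with means $a$ and $b\in[1/4,3/4]$, we have $\mathrm{KL}(a\|b)\le\chi^2(a\|b)\le\frac{16}3(a-b)^2$.

(c) The KL divergence of an adaptive sequence of observations is the expected sum of the divergences of the pulls. Total variation is at most $\sqrt{\mathrm{KL}/2}$.

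For $S\subseteq V$, let $\partial S$ be the set of links with exactly one end in $S$. Give $S$ and $V\setminus S$ independent stacks of rewards for each arm, read in order of slot and agent. In the *isolated run* of $S$, its nodes follow the algorithm but receive nothing from outside. This run is *silent* if it never tries to send across $\partial S$.

**Fact 3 (Isolation).** The real run uses no link of $\partial S$ if and only if the isolated runs of $S$ and $V\setminus S$ are both silent. In that case it coincides with them. Given the seed, the two isolated runs are independent.

*Proof.* By induction on the steps, the runs agree up to and including the first attempt to send across $\partial S$. The isolated runs share no randomness other than the seed. ∎

### B. Proof of Theorem 1

**Step 1: The chain.** Put $W(h)=h+\sum_i\min\{w_i,h\}$. Each $w_i$ is at most the length of the MST path from agent $i$ to agent $i+1$, and each MST edge lies on at most two such paths. Since $\min\{\cdot,h\}$ is subadditive, $W(h)\le2\Phi(h)$. Also $W(ah)\le aW(h)$ for $a\ge1$.

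Each hop splits exactly one block, so
$$\sum_B\min\{u_B,h\}\le2W(h).\tag{3}$$
Let $\mathcal P(x)$ be the set of intervals left after deleting all hops of cost greater than $x$. These intervals arise by splitting blocks as long as they contain such a hop. Each is therefore a block with $u_B>x$, and
$$\sum_{B\in\mathcal P(x)}(x+\ell_B)=W(x).\tag{4}$$

**Step 2: Collections have all their samples.** During any slot, two open jobs with a common member have the same epoch. Otherwise the more advanced job has given that member a set which the other job would have adopted.

Suppose that a job $X$ reaches collection with a pull missing. Then, while $X$ was open, one of its members spent a slot on a job $Y$ of higher priority. Job $Y$ has an earlier deadline, or the same deadline and an earlier turn, so it has already closed. On closing, it sent that member a set of their common epoch. Hence $X$ would have closed by adoption, a contradiction.

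**Step 3: The good event.** Draw in advance $n_r$ rewards for every block, epoch $r$ and arm, and use them for the corresponding job. Let $\mathcal E$ be the event that all these samples with $n_r\le MT$ have empirical means within $2^{-r}/4$ of the true means. By Fact 1,
$$\Pr(\mathcal E^c)\le4KM^2Te^{-\iota}.$$

By Step 2, an epoch-$r$ set with $r\ge1$ exists only if $n_r\le MT$. Every run thus has at most $2M^2T$ jobs, each with $\tau_r\le4\iota K\sqrt{MT}$. A job and its announcement cost at most $5M\tau_r$, and the regret is at most $MT$. By the choice of $\iota$, the event $\mathcal E^c$ contributes $O(1)$ to the loss. We assume $\mathcal E$ from now on.

Let $A_r=\{k:\Delta_k\le2^{-r}\}$. Every epoch-$r$ set satisfies
$$A_r\subseteq I_r\subseteq A_{r-1}.\tag{5}$$
For $r\le0$, all three sets are $[K]$. For $r\ge1$, it suffices to check collected sets. By induction, $I_{r-1}$ contains $A_r$ and hence arm 1. An arm of $A_r$ trails the empirical maximum by at most $2^{-r}+2^{-r}/2$, so it survives. A surviving arm has gap at most $\frac32 2^{-r}+2^{-r}/2=2^{1-r}$.

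**Step 4: The ranges.** Let $r^*\ge1$ be the least index with $|A_{r^*}|=1$. By (5), line 5 cannot stop a block before it finishes epoch $r^*+1$, and no block goes beyond epoch $r^*+2$.

Define $\theta_r=\iota\max_{1\le s\le r}2^s|A_{s-1}|$. By (5), the quantity rounded in line 1 lies in $[\theta_r,2\theta_r]$. So in every block
$$\theta_r\le\tau_r<4\theta_r.\tag{6}$$
For $s\le r^*$ we have $|A_{s-1}|\ge2$, and so
$$\Gamma\ge(|A_{s-1}|-1)2^{s-1}\ge2^s|A_{s-1}|/4.$$
Thus $\theta_{r^*}\le4H$. Since $\theta_{r+1}\le2\theta_r$, we get $\theta_r\le16H$ for all $r\le r^*+2$.

Finally, $\iota2^r\le\theta_r\le\iota K2^r$. With $\kappa=\lceil\log_2K\rceil+1$, this gives $\theta_{r+\kappa}\ge2\theta_r$. Hence for every $x\ge0$,
$$\sum_{r:\,\theta_r\le x}\theta_r\le2\kappa x.\tag{7}$$

**Step 5: Loss from jobs.** An epoch-$r$ job makes at most $n_r|I_{r-1}|$ pulls, each with gap at most $2^{2-r}$. Their regret is at most $32\tau_r$, and the job's messages cost at most $3\tau_r$.

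Block $B$ runs only epochs with $\theta_r\le\min\{4u_B,16H\}$. By (6) and (7), its jobs lose $O(\kappa\min\{u_B,H\})$. By (3), all jobs together lose $O(\kappa W(H))$.

**Step 6: Cost of announcements.** Compare arms by their positions in the random order, and put $\pi_r=f(A_r)$. By (5), every epoch-$r$ set satisfies
$$\pi_{r-1}\le f(I_r)\le\pi_r.\tag{8}$$
Call $r\ge1$ *critical* if $\pi_r\ne\pi_{r-1}$. Let $\nu_1<\dots<\nu_N\le r^*$ be the critical epochs. They depend only on the random order, and
$$\mathbb EN=\sum_{r\ge1}\Big(1-\frac{|A_r|}{|A_{r-1}|}\Big)\le\sum_{r\ge1}\ln\frac{|A_{r-1}|}{|A_r|}=\ln K.\tag{9}$$

By (8), an announcement in epoch $r$ requires one of $r-2,r-1,r$ to be critical. By (6), an epoch has at most two possible ranges. So at most $6N$ labels are used. Each label crosses each hop at most twice, and crosses only hops of cost at most $64H$. All announcements therefore cost $O(N\,W(H))$.

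Conversely, if $\nu$ is critical, then
$$f(I_{\nu+1})\ge\pi_\nu>\pi_{\nu-1}\ge f(I_{\nu-1}).$$
So every block that finishes epoch $\nu+1$ announces.

**Step 7: Regret from exploitation.** Put $\nu_0=-1$ and $\nu_{N+1}=\infty$. We claim that for $1\le j\le N+1$, an arm announced in an epoch $r>\nu_{j-1}$ has gap at most $2^{1-\nu_j}$.

- If $r\ge\nu_j$, the arm lies in $A_{r-1}\subseteq A_{\nu_j-1}$.
- If $r<\nu_j$, then $r$ is not critical. By (8), the arm equals $\pi_s$ for all $r\le s<\nu_j$, which gives the claim. For $j=N+1$, it is arm 1.

Fix $j\le N$, put $r=\nu_j+1\le r^*+1$, and take $B\in\mathcal P(\theta_r)$. Since $u_B>\theta_r$, neither line 1 nor line 5 stops this block before it finishes epoch $r$. By (2), its epoch $s\le r$ lasts at most
$$1+\frac{8\cdot2^s\tau_s}{|B[\tau_s]|}\le1+\frac{8\cdot2^s(\tau_s+2\ell_B)}{|B|}$$
slots. Unless the horizon ends first, it therefore finishes epoch $r$ by time
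$$r+64\cdot2^r(\theta_r+\ell_B)/|B|.$$
Denote this time by $t_j(i)$ for each $i\in B$.

The block then announces, by Step 6. Its hops cost at most $\theta_r\le\tau_r$, so the label reaches all of $B$, if it has not done so already. After time $t_j(i)$, agent $i$ thus holds an announcement of epoch greater than $\nu_j$.

Consider a slot $t$ in which agent $i$ exploits. Let $j$ be the least index with $t\le t_j(i)$, or $N+1$ if there is none. By the claim, the gap of its arm is at most $2^{1-\nu_j}$. Using (4), the total regret from exploitation is at most
$$\sum_{j\le N}2^{1-\nu_j}\sum_it_j(i)=\sum_{j\le N}\Big[(\nu_j+1)2^{1-\nu_j}M+256\,W(\theta_{\nu_j+1})\Big]\le6M+O(N\,W(H)).$$
The first term is the geometric sum that [1] uses for waiting times.

Adding Steps 5–7, taking expectations with (9), and using $W\le2\Phi$ proves the theorem. ∎

### C. Proof of Theorem 2

Let $\omega_k=1/(\Gamma\Delta_k)$ for $k\ne1$. Choose $\mu$ with probability $1/2$ and $\mu^{(k)}$ with probability $\omega_k/2$. Under this prior:

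- $p_e$ is the probability that link $e$ is ever used, and $p(\partial S)=\sum_{e\in\partial S}p_e$;
- $z(S)$ is the expected regret of the agents in $S$;
- $\bar R=z(V)$ is the expected regret, and $\bar C\ge\sum_ec_ep_e$ is the expected cost.

**Step 1: One cut.** We show that every $S\subseteq V$ containing an agent satisfies
$$64\,p(\partial S)+704\,z(S)/\underline H\ge1.\tag{10}$$
Assume $p(\partial S)\le1/64$. Then $\partial S$ is used with probability at most $1/32$ under $\mu$. Let $\mathcal K$ be the set of arms $k$ for which it is used with probability at most $1/16$ under $\mu^{(k)}$. Markov's inequality gives $\sum_{k\in\mathcal K}\omega_k\ge1/2$.

Let $N_k$ count the pulls of arm $k$ in $S$, and put
$$m_k=\frac{\ln(T/\Gamma^2)}{44\Delta_k^2}\le\frac T2.$$

*Case 1: $\mathbb E_\mu N_k>m_k/4$ for all $k\in\mathcal K$.* Then
$$z(S)\ge\frac12\sum_{k\in\mathcal K}\frac{m_k\Delta_k}4\ge\frac{\underline H}{704}.$$

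*Case 2: $\mathbb E_\mu N_k\le m_k/4$ for some $k\in\mathcal K$.* Call a seed *good* if, given it, the isolated run of $V\setminus S$ is silent with probability at least $1/2$ under both $\mu$ and $\mu^{(k)}$. By Fact 3 and Markov's inequality, the seed fails to be good with probability at most $2(\frac1{32}+\frac1{16})=\frac3{16}$.

Let $D$ be the event that the seed is good, the isolated run of $S$ is silent, and that run pulls arm $k$ at most $m_k$ times. Then
$$\Pr_\mu(D)\ge1-\tfrac3{16}-\tfrac1{32}-\tfrac14>\tfrac12.$$
The event $D$ depends on the stack of arm $k$ only through its first $\lfloor m_k\rfloor$ entries. By Fact 2(a) and (b),
$$\Pr_{\mu^{(k)}}(D)\ge\tfrac14e^{-22m_k\Delta_k^2}=\frac\Gamma{4\sqrt T}.$$

By independence given the seed, with probability at least $\Gamma/(8\sqrt T)$ under $\mu^{(k)}$, the event $D$ occurs and the other side is silent too. The real run then agrees with the isolated runs. So $S$ makes at least $T/2$ pulls with gap at least $\Delta_k$. Therefore
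$$z(S)\ge\frac{\omega_k}2\cdot\frac\Gamma{8\sqrt T}\cdot\frac{T\Delta_k}2=\frac{\sqrt T}{32}\ge\frac{\underline H}{32},$$
where we used $\sqrt y\ge\ln y$. This proves (10).

**Step 2: All cuts.** For $s\ge0$, consider the $Q(2s)$ groups $Z$ of Definition 1, and put $S_Z(s)=\{v\in V:d(v,Z)\le s\}$. These sets are disjoint, so (10) gives
$$Q(2s)\le64\sum_Zp(\partial S_Z(s))+704\,\bar R/\underline H.$$

Suppose that a link $e=vv'$ has $v\in S_Z(s)$ and $v'\notin S_Z(s)$. An agent $i$ nearest to $v$ is within $2s$ of $Z$, so it belongs to $Z$. Hence
$$d(v,i)\le s<d(v,i)+c_e.$$
Each orientation of $e$ is thus counted for at most one $Z$, and only for $s$ in an interval of length $c_e$. Integrating over $0\le s\le x/2$ gives, for every $x>0$,
$$\Phi(x)\le256\,\bar C+704\,x\bar R/\underline H.\tag{11}$$

**Step 3: Conclusion.** Taking $x=\underline H$ in (11) proves the first statement.

For the second, put $q=q(256C)$. If $q=1$, apply (10) to $S=V$. Otherwise take $x=d_{M-q+1}$, which is positive by the minimality of $q$. By (1),
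$$\Phi(x)=\sum_{j\le M-q+1}d_j+(q-1)x>256C+(q-1)x.$$
Now (11) gives $\bar R\ge(q-1)\underline H/704\ge q\underline H/1408$. ∎

### D. Proof of Theorem 3

**Step 1: The instances.** Let $y\ge144$ be a large integer. For $0\le j\le J$ put
$$y_j=y^{3^{J-j}},\qquad M=y_0,\qquad T=M^3,\qquad\delta_j=y_j/M.$$
Name the arms by the strings $k\in\{0,1\}^J$. For a uniformly random $\sigma\in\{0,1\}^J$, set
$$\mu_k=\tfrac12-\sum_{j=1}^J\delta_j\mathbf 1\{k_j\ne\sigma_j\}\in[\tfrac14,\tfrac12].$$
Then $\Gamma\le KM/y$ and $\iota=O(3^J\ln y)$. For large $y$ we have $\Gamma\le H\le M=T^{1/3}$, and so $\Phi(H)\le3M$.

Let $t_1=0$ and $t_{j+1}=t_j+1/\delta_j$, so that $t_j\le2/\delta_{j-1}\le T$. *Window* $j$ consists of slots $t_j+1,\dots,t_{j+1}$ and the communication preceding each of them.

Charge the pair $(i,j)$ one unit for each message that agent $i$ receives in window $j$. Also charge it $\delta_j$ for each pull of agent $i$ in that window whose $j$th bit is wrong. The expected total charge is at most the loss.

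**Step 2: One pair.** Fix $(i,j)$ and strings $\sigma,\sigma'$ that differ only in bit $j$. Consider the modified run in which agent $i$ receives nothing after slot $t_j$. Its pulls in window $j$ depend on at most $Mt_j+1/\delta_j$ observed rewards. By Fact 2, their laws under $\sigma$ and $\sigma'$ have KL divergence at most
$$6\delta_j^2\Big(\frac{2M}{\delta_{j-1}}+\frac1{\delta_j}\Big)=\frac{12}{y_j}+6\delta_j\le\frac{18}y.$$
Their total variation distance is therefore at most $1/4$.

For any sequence of pulls, at least half have a wrong $j$th bit under one of the two strings. Averaged over $\sigma$ and $\sigma'$, the modified run thus has at least half of these bits wrong with probability at least $3/8$. On that event, the real run either delivers a message to agent $i$ in the window or makes the same pulls. Either way, $(i,j)$ is charged at least $1/2$.

Summing over all pairs, the average loss is at least $3MJ/16$. This is $\Omega(\log K\cdot(\Phi(H)+M))$. ∎

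### E. Proof of Theorem 4

**Step 1: Upper bound.** Take a minimizing $F$. In each component, repeat lines 2 and 3 of Algorithm 1 with all its agents as the team, sending messages along a spanning tree of the component. Agents fill spare slots with any active arm. There are $O(\log(2MT))$ epochs, so the cost is $O(c(F)\log(2MT))$.

On the good event, (5) holds, since its proof does not need a unique best arm. Epoch $r$ has at most $Kn_r+M_q$ pulls, each with gap at most $2^{2-r}$. For any integer $r_0\ge0$, the regret of component $q$ is therefore at most
$$\sum_{r=1}^{r_0}(Kn_r+M_q)2^{2-r}+2^{1-r_0}M_qT.$$
Choosing the least $r_0\ge0$ with $4^{r_0}\ge M_qT/(\iota K)$ gives $O(\sqrt{\iota KTM_q}+M_q)$. The bad event adds $O(1)$ regret in total.

**Step 2: One cut.** Fix an integer $m\ge1$, and put $n=mT$ and $\Delta=\frac18\sqrt{K/n}$. Use Bernoulli arms of mean $1/2$, except for one uniformly random arm of mean $1/2+\Delta$. Define $p,z,\bar R,\bar C$ for this prior as in Appendix C.

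Let $S$ contain at least $m$ agents, and consider the first $n$ pulls of its isolated run. Compare each instance with the one in which all means are $1/2$. By Fact 2 and Jensen's inequality, the expected fraction of these pulls that go to the best arm is at most
$$\frac1K+\sqrt{\frac{3\Delta^2n}K}\le\frac34.$$
If $p(\partial S)\le1/8$, Fact 3 shows that $S$ makes at least $n/8$ suboptimal pulls in expectation in the real run. Hence
$$8\,p(\partial S)+64\,z(S)/\sqrt{KTm}\ge1.\tag{12}$$

**Step 3: Disjoint groups.** Let $\mathcal Z$ be a family of disjoint nonempty sets of agents. For $Z\in\mathcal Z$, let $g_Z$ be its distance to the nearest other member, or $\infty$ if there is none. Put $b_Z=\min\{g_Z,\sqrt{KT|Z|}\}$. The regions $\{v:d(v,Z)<b_Z/2\}$ are disjoint.

For each $Z$ with $m\le|Z|<2m$, apply (12) to $\{v:d(v,Z)\le s\}$ and integrate over $0\le s<b_Z/2$. Each orientation of a link $e$ is counted for at most one $Z$, on an interval of length at most $c_e$. Since $b_Z/2\le\sqrt{KTm}$,
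$$\sum_{Z:\ m\le|Z|<2m}\frac{b_Z}2\le16\bar C+64\bar R.$$
This holds for every algorithm, so the left side is at most $64L^*$. Summing over $m=1,2,4,\dots$ gives
$$\sum_{Z\in\mathcal Z}b_Z\le128(1+\log_2M)L^*.\tag{13}$$

**Step 4: Building a forest.** Start with every agent as an active group. In each phase, let $\mathcal Z$ be the active groups. Every $Z$ with $g_Z\le\sqrt{KT|Z|}$ adds to $F$ a shortest path to its nearest active group. Groups joined in this way merge and stay active, and all others retire.

The number of active groups at least halves in each phase, so there are at most $1+\log_2M$ phases. In each phase, the cost of the new paths plus the sum of $\sqrt{KT|Z|}$ over retiring groups is at most $\sum_Zb_Z$.

The retired groups partition the agents, and each lies in one component of $F$. By (13) and the subadditivity of the square root,
$$\Psi-M\le128(1+\log_2M)^2L^*.$$
Finally, $L^*\ge M/2$, as the first slot shows when one random arm has mean 1 and the others have mean 0. This proves the lower bound. ∎
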